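# Sharp risk bounds for iterative regularization in nonparametric instrumental regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study instrumental regression by projection and Landweber–Fridman iteration in the framework of Johannes, Van Bellegem and Vanhems (2010). The response has a finite second moment, the regression function satisfies a source condition, and the Gram matrices of the two bases are known. The operator is unknown, apart from bounds on its two projection errors. For localized bases we obtain a smaller risk bound by adding split-sample normal equations to the iterated system. For Haar bases and uniform marginals we prove that this bound is minimax up to a constant, whatever the sample size, the two dimensions and the two projection errors. A discrepancy rule attains the bound in probability without knowledge of the source exponent. Under a logarithmic source condition, again in the Haar setting, we find the exact asymptotic constant of the minimax risk.

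**Keywords:** Instrumental variable, Ill-posed inverse problem, Iterative method, Minimax risk, Discrepancy principle

**JEL classifications:** Primary C14; secondary C26

## 1 Introduction

In the regression model

$$Y=\varphi(Z)+\varepsilon,$$

the function $\varphi$ differs from the conditional mean of $Y$ when unobserved factors act on both $Y$ and $Z$. An instrument $W$ with $\mathbb E(\varepsilon|W)=0$ leads instead to the equation

$$\mathbb E(Y|W)=\mathbb E(\varphi(Z)|W).\tag{1.1}$$

This equation is ill-posed, and its operator $T$ has to be learned from a sample of size $n$.

Johannes, Van Bellegem & Vanhems (2010), hereafter JVV, project (1.1) onto spaces of dimensions $d_Z$ and $d_W$ and apply the Landweber–Fridman iteration. Let $\delta_Z$ and $\delta_W$ bound the errors made in projecting $T$, and let $\beta$ be the exponent of the source condition. Their main result, Theorem 4.1, bounds the mean square error by a multiple of

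$$\Big(\frac{d_Zd_W}{n}\Big)^{\frac{\beta}{\beta+1}}+\delta_Z^{2(\beta\wedge1)}+\delta_W^{2(\beta\wedge1)}.\tag{1.2}$$

They attribute the saturation at $\beta=1$ to the iteration and conjecture that preconditioning would remove it.

Our aim is to find the best possible bound in terms of the same quantities. We show that it is

$$R=\min\Big\{\Big(\frac{d_W}{n}\Big)^{\frac{\beta}{\beta+1}},\ \Big(\frac{d_Z(n\vee d_W)}{n^2}\Big)^{\frac{\beta}{\beta+2}}\Big\}+\Big(\frac{d_Z}{n}\Big)^{\beta\wedge1}+\delta_Z^{2(\beta\wedge1)}+\delta_W^{2(\beta\wedge2)}.\tag{1.3}$$

More precisely, for localized bases with known Gram matrices, a Landweber–Fridman iteration on an enlarged system has risk $O(R)$ whenever $R\le1$. For Haar bases and uniform marginals, every estimator has maximal risk at least of order $R\wedge1$. The constants do not depend on $n,d_Z,d_W,\delta_Z$ or $\delta_W$. In particular, the saturation in $\delta_Z$ cannot be removed without further assumptions, while the saturation in $\delta_W$ occurs at $\beta=2$.

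Minimax rates for (1.1) were obtained by Hall & Horowitz (2005), Chen & Reiß (2011) and Meunier et al. (2024), among others. These results bound the operator from below, through its eigenvalues or a link condition. No such bound is assumed here.

Several upper bounds under source conditions are closer to our work. The bound of Darolles et al. (2011) for Tikhonov regularization involves the Hilbert–Schmidt error of the estimated operator, which corresponds to the product $d_Zd_W$ in (1.2). Under a closedness condition, Bennett et al. (2023) obtain the power $\beta/(\beta+1)$ of a squared critical radius, which is of order $(d_Z+d_W)/n$ for linear spaces. Ghassami et al. (2025) obtain, for $\beta\le3$, the power $\beta/(\beta+2)$ of a quantity involving the operator-norm error of an estimate of $T$. Tan & Syrgkanis (2026) tune Tikhonov-type estimators by the discrepancy principle. The last two exponents in (1.3) appear in the deterministic upper bounds of Plato & Vainikko (1990). To our knowledge, the bound (1.3) and the matching lower bound are new.

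Section 2 presents the model and Section 3 the estimator. Section 4 treats the strong source condition. Section 5 treats the weak one and sharpens Theorem 5.1 of JVV. The technical lemmas are proved in the Appendix.

## 2 Model and assumptions

Let $L^2_Z$ and $L^2_W$ be the spaces of square integrable functions of $Z$ and of $W$. Put $r=\mathbb E(Y|W=\cdot)$ and

$$T:L^2_Z\to L^2_W,\qquad Tu=\mathbb E(u(Z)|W=\cdot),\qquad H=T^\star T .$$

Then $\|T\|\le1$, and (1.1) reads $r=T\varphi$.

**Assumption 2.1.** *We observe $n\ge2$ independent copies of $(Y,Z,W)$, with $r=T\varphi$ and $\mathbb EY^2\le\sigma^2$.*

We impose no bound on a joint density or on the conditional variance of $Y$. Our upper bounds do not require $T$ to be compact or injective, since each source condition below selects the solution of minimal norm. Our lower bounds hold even when $T$ has both properties, as it does in JVV.

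We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for $L^2$ and operator norms. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\sigma$ and on the parameters $\beta,\rho,\kappa$ introduced below.

## 3 Estimation and regularization

### 3.1 Projection step

Let $\Phi\subset L^2_Z$ and $\Psi\subset L^2_W$ be subspaces of dimensions $d_Z$ and $d_W$, with orthogonal projections $P$ and $Q$. As in JVV, the Gram matrices of the bases are known. We may therefore use column vectors $\boldsymbol\phi$ and $\boldsymbol\psi$ of orthonormal basis functions. Elements of $\Phi$ and $\Psi$ are identified with their coefficient vectors.

**Assumption 3.1.** *$\|T(I-P)\|\le\delta_Z$ and $\|(I-Q)T\|\le\delta_W$, where $\delta_Z,\delta_W\in(0,1]$.*

**Assumption 3.2 (Localized bases).** *For some $\kappa\ge1$ and all $z,w$,*

$$|\boldsymbol\phi(z)|^2\le\kappa d_Z,\qquad|\boldsymbol\psi(w)|^2\le\kappa d_W,\qquad\mathbb E|\boldsymbol\psi(w)'\boldsymbol\psi(W)|\le\kappa .$$

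**Example 3.1 (Haar setting).** Let $Z$ and $W$ be uniform on $[0,1]$, and let $d_Z,d_W\ge4$ be powers of two. Let $\Phi$ and $\Psi$ consist of the step functions on $d_Z$ and $d_W$ equal intervals. Assumption 3.2 holds with $\kappa=1$. □

**Remark 3.1.** Assumption 3.2 holds for orthonormal systems of $d$ functions of size $O(\sqrt d)$ whose supports have probability $O(1/d)$ and bounded overlap. This covers histograms and compactly supported wavelets under a uniform design.

The assumption is stronger than the moment condition that JVV place on individual basis functions. Some strengthening is already needed for their variance bound (3.5). Indeed, suppose that all the $\psi_j$ have modulus $\sqrt{d_W}$ on one set of probability $1/d_W$, and that $Y$ is $\pm\sqrt{d_W}$ with a fair independent sign on that set and zero elsewhere. Then the sample mean of $Y\boldsymbol\psi(W)$ has total variance $d_W^2/n$. □

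Put $M=\mathbb E\,\boldsymbol\psi(W)\boldsymbol\phi(Z)'$, $v=\mathbb E\,Y\boldsymbol\psi(W)$ and $B=M'M$. The projected equation is $Ma=v$, and its normal equation is $Ba=M'v$. We use both.

### 3.2 Estimation of the two equations

Let $\widehat M$ and $\widehat v$ be the sample means corresponding to $M$ and $v$. A subscript $1$ or $2$ denotes the same mean over the first $\lfloor n/2\rfloor$ observations or over the remaining ones. Define

$$\epsilon_1^2=\frac{d_W}{n},\qquad\epsilon_2^2=\frac{d_Z(n\vee d_W)}{n^2},\qquad
\widehat A=\begin{pmatrix}\widehat M/\epsilon_1\\ \widehat M_1'\widehat M_2/\epsilon_2\end{pmatrix},\qquad
\widehat y=\begin{pmatrix}\widehat v/\epsilon_1\\ \widehat M_1'\widehat v_2/\epsilon_2\end{pmatrix}.$$

The second block follows the split-sample idea of Angrist & Krueger (1995). With $A=\mathbb E\widehat A$ and $y=\mathbb E\widehat y$, we have $A'A=B/\epsilon_1^2+B^2/\epsilon_2^2$. The weights give both blocks a noise of order one.

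**Proposition 3.1.** *Under Assumptions 2.1 and 3.2, for deterministic $a\in\mathbb R^{d_Z}$ and $x=(x_1,x_2)\in\mathbb R^{d_W}\times\mathbb R^{d_Z}$,*

$$\mathbb E|(\widehat y-\widehat Aa)-(y-Aa)|^2\le16\kappa^3(\sigma+|a|)^2,\tag{3.1}$$

$$\mathbb E|(\widehat A-A)a|^2\le16\kappa^3|a|^2,\tag{3.2}$$

$$\mathbb E|(\widehat A-A)'x|^2\le30\kappa^3\{(d_Z/d_W)|x_1|^2+|x_2|^2\}.\tag{3.3}$$

*Proof.* Let $U$ be a square integrable function of $(Y,Z,W)$. Let $\widehat m$ and $\widehat m_2$ be the sample means of $U\boldsymbol\psi(W)$, with expectation $m$. Bessel's inequality gives $|m|^2\le\mathbb EU^2$. Each subsample has at least $n/3$ points, so

$$\mathbb E|\widehat m-m|^2\le\kappa\epsilon_1^2\,\mathbb EU^2,\qquad
\mathbb E|\widehat m_2|^2\le(1+3\kappa\epsilon_1^2)\mathbb EU^2,\qquad
\mathbb E|(\widehat M_1-M)'x_1|^2\le\frac{3\kappa d_Z}{n}|x_1|^2 .$$

Moreover, $|M'\boldsymbol\psi(w)|^2=|\mathbb E\{\boldsymbol\phi(Z)\boldsymbol\psi(W)'\boldsymbol\psi(w)\}|^2\le\kappa^3d_Z$. By independence of the subsamples, the two terms in

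$$\widehat M_1'\widehat m_2-M'm=(\widehat M_1-M)'\widehat m_2+M'(\widehat m_2-m)$$

are uncorrelated. Hence

$$\mathbb E|\widehat M_1'\widehat m_2-M'm|^2\le\frac{3d_Z}{n}\{\kappa(1+3\kappa\epsilon_1^2)+\kappa^3\}\mathbb EU^2\le15\kappa^3\epsilon_2^2\,\mathbb EU^2.\tag{3.4}$$

The choices $U=Y-a'\boldsymbol\phi(Z)$ and $U=a'\boldsymbol\phi(Z)$ give (3.1) and (3.2). For (3.3), use $\mathbb E|(\widehat M-M)'x_1|^2\le\kappa d_Z|x_1|^2/n$, and apply (3.4) to $U=x_2'\boldsymbol\phi(Z)$ with the subsamples exchanged. □

These bounds concern fixed vectors only. We never need to bound a matrix norm of $\widehat M-M$, which is where the product $d_Zd_W/n$ in (1.2) arises.

### 3.3 Regularization iterative step

Take any $\mu\ge\max(\|\widehat A\|,1/\epsilon_1,1/\epsilon_2)$ and iterate

$$\widehat a_0=0,\qquad\widehat a_{k+1}=\widehat a_k-\mu^{-2}\widehat A'(\widehat A\widehat a_k-\widehat y),\qquad\widehat\varphi_k=\widehat a_k'\boldsymbol\phi .\tag{3.5}$$

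To a regularization level $\alpha>0$ we attach a variance and a number of iterations,

$$V(\alpha)=\min\{\epsilon_1^2/\alpha,\ \epsilon_2^2/\alpha^2\},\qquad K(\alpha)=\lceil\mu^2V(\alpha)\rceil .$$

For $\alpha\le1$ we have $\mu^2V(\alpha)\ge1$, and therefore

$$V(\alpha)\le K(\alpha)/\mu^2\le2V(\alpha).\tag{3.6}$$

The levels used below are, for $\beta\ge0$,

$$\bar\alpha_\beta=\min\{\epsilon_1^{2/(\beta+1)},\epsilon_2^{2/(\beta+2)}\},\qquad
\alpha_\beta=\max\{\bar\alpha_\beta,\ d_Z/n,\ \delta_Z^2,\ \delta_W^2\}.$$

The number $\bar\alpha_\beta$ solves $V(\alpha)=\alpha^\beta$.

We also consider the classical discrepancy principle (see Engl et al., 2000), with a cap on the number of steps. For a threshold $\Delta\ge1$, put

$$\widehat K=K(\delta_Z^2)\wedge\inf\{k\ge0:|\widehat A\widehat a_k-\widehat y|\le3\Delta\}.\tag{3.7}$$

This rule does not involve $\beta$ or $\delta_W$.

## 4 Convergence under mild ill-posedness

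**Assumption 4.1 (Strong source condition).** *$\varphi=H^{\beta/2}\omega$ with $\|\omega\|\le\rho$, where $\beta,\rho>0$.*

If $\alpha_\beta>1$, then $R>1$ and the zero estimator has risk $\lesssim R\wedge1$. The next theorem covers the other case.

**Theorem 4.1.** *Suppose that Assumptions 2.1, 3.1, 3.2 and 4.1 hold and that $\alpha_\beta\le1$. With $K=K(\alpha_\beta)$ and $R$ as in (1.3),*

$$\mathbb E\|\widehat\varphi_K-\varphi\|^2\lesssim R .$$

*Proof.* Write $\alpha=\alpha_\beta$, $b=\beta\wedge1$, $a=P\varphi$ and $S=I-\widehat A'\widehat A/\mu^2$. Lemmas A.1 and B.1 give

$$\mathbb E\|\widehat\varphi_K-\varphi\|^2\lesssim\mathbb E|S^Ka|^2+V(\alpha)+\delta_Z^{2b}.$$

Lemmas A.1 and B.2, with $q=\lceil\beta/2\rceil$, give

$$\mathbb E|S^Ka|^2\lesssim\alpha^\beta+(q-1)(\delta_Z^2+\delta_W^4)+V(\alpha)+\frac{d_Z}{n}\alpha^{b-1}.\tag{4.1}$$

The choice of $\alpha$ ensures $V(\alpha)\le\alpha^\beta\le R$ and $(d_Z/n)\alpha^{b-1}\le(d_Z/n)^b$. The second term of (4.1) vanishes unless $\beta>2$, in which case it is $\lesssim R$. □

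The same proof improves the bound for the original estimator.

**Corollary 4.1.** *Suppose that Assumptions 2.1, 3.1 and 4.1 and the first two inequalities of Assumption 3.2 hold, and that $d_Z,d_W\le n$. Run the iteration of JVV, that is, (3.5) with $(\widehat M,\widehat v)$ in place of $(\widehat A,\widehat y)$ and $\mu\ge1\vee\|\widehat M\|$. Stop after $\lceil\mu^2/\alpha\rceil$ steps, where $\alpha=\max\{(d_W/n)^{1/(\beta+1)},d_Z/n,\delta_Z^2,\delta_W^2\}$. The mean square error is then*

$$\lesssim(d_W/n)^{\frac\beta{\beta+1}}+(d_Z/n)^{\beta\wedge1}+\delta_Z^{2(\beta\wedge1)}+\delta_W^{2(\beta\wedge2)}.$$

*Proof.* Set $1/\epsilon_2=0$ throughout, so that the second block vanishes, and absorb $\epsilon_1$ into $\mu$. The third inequality of Assumption 3.2 was used only for that block. □

The data-driven rule attains the rate in probability, for every $\beta$.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, there is $C=C(\beta,\rho,\sigma,\kappa)$ such that, for every $\Delta\ge1$, the rule (3.7) satisfies*

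$$\mathbb P\big(\|\widehat\varphi_{\widehat K}-\varphi\|^2>C\Delta^2R\big)\le\{1+16\kappa^3(\sigma+2\rho)^2\}/\Delta^2 .$$

*Proof.* Apply Lemma B.3 with $k=K(\alpha_\beta)$, and use (3.6) and Lemma A.1. Outside an event of probability at most $16\kappa^3(\sigma+2\rho)^2/\Delta^2$,

$$\|\widehat\varphi_{\widehat K}-\varphi\|^2\lesssim|S^ka|^2+\Delta^2V(\alpha_\beta)+\delta_Z^{2(\beta\wedge1)}.$$

By (4.1) and Markov's inequality, $|S^ka|^2\lesssim\Delta^2R$ outside an event of probability at most $\Delta^{-2}$. □

We turn to optimality. In the Haar setting, let $\mathcal P_s$ be the set of laws that satisfy Assumptions 2.1, 3.1 and 4.1 and whose operator $T$ is compact and injective. Infima below are over all estimators, including those that use other bases.

**Theorem 4.3.** *In the Haar setting, for all $n\ge2$ and $\delta_Z,\delta_W\in(0,1]$,*

$$\inf_{\tilde\varphi}\sup_{\mathcal P_s}\mathbb E\|\tilde\varphi-\varphi\|^2\asymp R\wedge1 .$$

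*Moreover, for some $c=c(\beta,\rho,\sigma)>0$,*

$$\inf_{\tilde\varphi}\sup_{\mathcal P_s}\mathbb P\big(\|\tilde\varphi-\varphi\|^2\ge c(R\wedge1)\big)\ge1/8 .$$

*Proof.* The upper bound follows from Theorem 4.1 and the sentence preceding it. For the lower bounds, rescale $Y$ so that $\sigma=1$. By Lemmas C.1 and C.4, it suffices to find, for each term of $R$, a cube (see Appendix C) with gap at most $1/4$ that satisfies Assumption 4.1. Its squared radius must be at least of the order of that term, truncated at one.

Fix $\gamma$ so small that the gaps in Lemmas C.2 and C.3 are at most $1/4$. Apply Lemma C.2 with $\tau=(\rho\wedge\sqrt\gamma)\lambda^\beta$, which ensures Assumption 4.1. In its cases (a) to (d), take $\lambda^2$ equal to

$$(1\wedge\bar\alpha_\beta)/64,\qquad\delta_W^2/64,\qquad\gamma(1\wedge d_Z/n),\qquad\delta_Z^2/64 .$$

Case (a) applies when $d_Z\le n$, since $V(x)\ge x^\beta$ for $x\le\bar\alpha_\beta$. When $d_Z>n$, case (c) already gives a constant lower bound.

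We obtain the orders $1\wedge\bar\alpha_\beta^\beta$, $\delta_W^{2\beta}$, $(1\wedge d_Z/n)^\beta$ and $\delta_Z^{2\beta}$. Lemma C.3 adds the orders $1\wedge d_Z/n$, $\delta_Z^2$ and $\delta_W^4$. Since $\bar\alpha_\beta^\beta$ is the first term of $R$, all terms are covered. □

**Remark 4.1.**

1. Uniform consistency over $\mathcal P_s$ is possible if and only if $d_Z/n$, $d_Zd_W/n^2$, $\delta_Z$ and $\delta_W$ all tend to zero. Thus $d_W$ may exceed $n$, whereas (1.2) requires $d_Zd_W=o(n)$. When $d_W\le d_Z\le n$, the estimator of Corollary 4.1 is already minimax.

2. Theorem 4.3 answers the conjecture in Remark 4.1(3) of JVV within their assumptions. No estimator improves the exponent of $\delta_Z$. The exponent of $\delta_W$ improves to $2(\beta\wedge2)$ without preconditioning, and no further.

3. Suppose that $\delta_Z\asymp d_Z^{-s}$ and $\delta_W\asymp d_W^{-s}$ along sequences of localized bases, and let $\beta\le2\wedge(2s+1)$. Take $d_W\asymp n^{1/(2s\beta+2s+1)}$ and $d_Z\asymp d_W^{\beta\vee1}$. Corollary 4.1 gives the rate $n^{-2s\beta/(2s\beta+2s+1)}$, which is the optimal rate for a known operator with singular values $j^{-s}$ (Chen & Reiß, 2011). Optimizing (1.2) gives only $n^{-2s\beta/(2s\beta+2s+2(\beta\vee1))}$. For $s=1$ and $\beta=2$, the two rates are $n^{-4/7}$ and $n^{-2/5}$.

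4. The class $\mathcal P_s$ constrains $T$ at one pair of dimensions, and it places no uniform bound on densities or conditional variances. Smaller classes can admit faster rates.

## 5 Convergence under severe ill-posedness

Put $\Lambda(x)=\{\log(2/x)\}^{-\beta/2}$ on $(0,1]$ and $\Lambda(0)=0$.

**Assumption 5.1 (Weak source condition).** *$\varphi=\Lambda(H)\omega$ with $\|\omega\|\le\rho$, where $\beta,\rho>0$.*

Under this condition, JVV obtain the order $|\log(d_Zd_W/n+\delta_Z^2+\delta_W^2)|^{-\beta}$. The exact asymptotic risk is governed by

$$\alpha_0=\max\{\epsilon_1^2\wedge\epsilon_2,\ d_Z/n,\ \delta_Z^2,\ \delta_W^2\}.$$

Define $\mathcal P_w$ as $\mathcal P_s$, with Assumption 5.1 in place of Assumption 4.1.

**Theorem 5.1.** *Fix $\beta,\rho,\sigma,\kappa$, and let the other parameters vary so that $\alpha_0\to0$. Put $\ell=\exp\sqrt{\log(1/\alpha_0)}$ and $K=K(\ell\alpha_0)$. Uniformly under Assumptions 2.1, 3.1, 3.2 and 5.1,*

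$$\mathbb E\|\widehat\varphi_K-\varphi\|^2\le(1+o(1))\,\rho^2\{\log(1/\alpha_0)\}^{-\beta}.$$

*In the Haar setting,*

$$\inf_{\tilde\varphi}\sup_{\mathcal P_w}\mathbb E\|\tilde\varphi-\varphi\|^2=(1+o(1))\,\rho^2\{\log(1/\alpha_0)\}^{-\beta}.$$

*Proof.* Put $\alpha=\ell\alpha_0$ and $x_0=\ell\alpha$. Both tend to zero, and $V(\alpha)\le V(\alpha_0)/\ell\le1/\ell$. The random operator $\Pi=(I-P)+S^KP$ is a contraction of $L^2_Z$. Lemma B.1 gives

$$\mathbb E\|\widehat\varphi_K-\varphi+\Pi\varphi\|^2\lesssim V(\alpha)+\delta_Z^2/\alpha\lesssim1/\ell .$$

Write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ is the spectral projection of $\varphi$ for $H$ on $[0,x_0]$. Then $\|\Pi\varphi_1\|\le\rho\Lambda(x_0)$. Also $\varphi_2=H^{1/2}\omega_2$ with $\|\omega_2\|^2\lesssim1/x_0$. Lemma A.1 with exponent one and Lemma B.2 with $q=1$ yield

$$\mathbb E\|\Pi\varphi_2\|^2\lesssim(\delta_Z^2+\alpha+d_Z/n)/x_0+V(\alpha)\lesssim1/\ell .$$

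The root mean square error is thus at most $\rho\Lambda(x_0)+O(\ell^{-1/2})$. This proves the upper bound, because $\log(2/x_0)\sim\log(1/\alpha_0)$ and $\ell$ grows faster than every power of $\log(1/\alpha_0)$.

For the lower bound, rescale so that $\sigma=1$ and fix $0<\gamma\le1/64$. Take $\lambda^2=\gamma\alpha_0$ and $\tau=\rho\Lambda(\lambda^2)$. Eventually $\tau\le1$ and $d_Z\le n$. If $\alpha_0=\bar\alpha_0$, then $V(\lambda^2)\ge1/\gamma$ and case (a) of Lemma C.2 applies. Otherwise one of the cases (b) to (d) applies. By Lemmas C.1 and C.4, the minimax risk is at least $\rho^2\Lambda(\gamma\alpha_0)^2(1-C\sqrt\gamma)$. Let $\alpha_0\to0$ and then $\gamma\to0$. □

**Remark 5.1.** The number of iterations does not depend on $\beta$, $\rho$ or $\sigma$. In the Haar setting, one estimator therefore attains the exact constant for all their values.

# APPENDIX

## A The discretization error

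The exponents in the next lemma are those of Plato & Vainikko (1990). We prove the form that we need from the Heinz–Kato inequality (Kato, 1961). It states that if $A_1,A_2$ are bounded nonnegative self-adjoint operators on two Hilbert spaces, and $J$ is a contraction with $\|A_2Jx\|\le\|A_1x\|$ for all $x$, then $\|A_2^\theta Jx\|\le\|A_1^\theta x\|$ for $0\le\theta\le1$.

**Lemma A.1.** *Let Assumption 3.1 hold and let $\alpha\ge\delta_Z^2\vee\delta_W^2$. Let $u=H^{\beta/2}\omega$, $a=Pu$, $b=\beta\wedge1$ and $q=\lceil\beta/2\rceil$. Then*

$$\|(I-P)u\|\le\delta_Z^b\|\omega\|,\qquad|(B+\alpha I)^{-1/2}a|\le3\alpha^{(b-1)/2}\|\omega\|,$$

$$|(I+B/\alpha)^{-q}a|\le\{3\alpha^{\beta/2}+(q-1)(2\delta_Z+\delta_W^2)\}\|\omega\| .$$

*Proof.* For $x\perp\Phi$, Hölder's inequality for the spectral measure gives $\|H^{b/2}x\|\le\|Tx\|^b\|x\|^{1-b}\le\delta_Z^b\|x\|$. Taking adjoints proves the first bound.

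Identify $B$ with $PT^\star QTP$, and put $D=B+\alpha I$ on $\Phi$. For $x\in\Phi$,

$$Hx=Bx+PT^\star(I-Q)Tx+(I-P)T^\star Tx,\qquad\|Tx\|^2\le\langle Dx,x\rangle\le\|Dx\|^2/\alpha .$$

Hence $\|Hx\|\le\|Bx\|+\alpha\|x\|+\sqrt\alpha\|Tx\|\le3\|Dx\|$. Apply the Heinz–Kato inequality to the inclusion of $\Phi$ in $L^2_Z$ and take adjoints. This gives

$$\|D^{-\theta}PH^\theta\|\le3\qquad(0\le\theta\le1).\tag{A.1}$$

The second bound follows with $\theta=b/2$.

For the third, put $j=q-1$ and $\theta=\beta/2-j\in(0,1]$. Then

$$a=B^jPH^\theta\omega+P(H^j-B^j)H^\theta\omega .$$

By (A.1), $\|\alpha^qD^{-q}B^jPH^\theta\|\le3\alpha^q\|D^{\beta/2-q}\|\le3\alpha^{\beta/2}$. Finally,

$$H-B=(I-P)H+PH(I-P)+PT^\star(I-Q)TP,$$

so $\|H^j-B^j\|\le j\|H-B\|\le j(2\delta_Z+\delta_W^2)$. □

## B Risk of the iterates

In this section Assumptions 2.1, 3.1 and 3.2 hold, and $\|\varphi\|\lesssim1$, as is the case under either source condition. Recall that $S=I-\widehat A'\widehat A/\mu^2$. For any vector $a^\circ$, put $\xi=\widehat y-\widehat Aa^\circ$. Induction on $k$ gives

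$$\widehat a_k-a^\circ=-S^ka^\circ+\mu^{-2}\sum_{j<k}S^j\widehat A'\xi,\qquad
\widehat y-\widehat A\widehat a_k=\widehat AS^ka^\circ+(I-\widehat A\widehat A'/\mu^2)^k\xi .\tag{B.1}$$

Since $1-(1-x)^k\le\sqrt{kx}$ on $[0,1]$, it follows that

$$|\widehat a_k-a^\circ+S^ka^\circ|\le\sqrt k\,|\xi|/\mu .\tag{B.2}$$

**Lemma B.1.** *Let $\delta_Z^2\le\alpha\le1$, $K=K(\alpha)$, $a=P\varphi$ and $\eta=\delta_Z\|(I-P)\varphi\|/\sqrt\alpha$. There is a deterministic vector $a^\circ$ with*

$$|a^\circ-a|\le\eta,\qquad|a^\circ|\le2\|\varphi\|,\qquad\sqrt K\,|y-Aa^\circ|/\mu\le2\eta .\tag{B.3}$$

*Moreover, $\mathbb E|\widehat a_K-a+S^Ka|^2\lesssim V(\alpha)+\eta^2$.*

*Proof.* The vector $e=v-Ma=QT(I-P)\varphi$ satisfies $|e|\le\sqrt\alpha\,\eta$. Put $a^\circ=a+(B+\alpha I)^{-1}M'e$. Then $|a^\circ-a|\le\eta\le\|\varphi\|$.

We have $v-Ma^\circ=\alpha(MM'+\alpha I)^{-1}e$. Hence $|v-Ma^\circ|\le\sqrt\alpha\,\eta$ and $|M'(v-Ma^\circ)|\le\alpha\eta$. It follows that

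$$|y-Aa^\circ|^2\le\eta^2(\alpha/\epsilon_1^2+\alpha^2/\epsilon_2^2)\le2\eta^2/V(\alpha),$$

and (3.6) completes the proof of (B.3). By (B.2) and $\|I-S^K\|\le1$,

$$|\widehat a_K-a+S^Ka|\le3\eta+\sqrt{2V(\alpha)}\,|\xi-\mathbb E\xi| .$$

Now apply (3.1). □

The next lemma is the main step. We dominate the Landweber residual by a linear combination of resolvents, as in extrapolated Tikhonov regularization (Groetsch & King, 1979). Each resolvent is then expanded as in Darolles et al. (2011), so that the estimation error acts on deterministic vectors only.

**Lemma B.2.** *Let $a$ be any deterministic vector, $0<\alpha\le1$, and $q\ge1$ an integer. With $C$ depending only on $q$ and $\kappa$,*

$$\mathbb E|S^{K(\alpha)}a|^2\le C\Big\{|(I+B/\alpha)^{-q}a|^2+V(\alpha)|a|^2+\frac{d_Z}{n}|(B+\alpha I)^{-1/2}a|^2\Big\}.$$

*Proof.* Put $t=V(\alpha)$ and

$$F(x)=\prod_{j=1}^q(1+x/j)^{-1}=\sum_{j=1}^q(-1)^{j-1}\binom qj(1+x/j)^{-1}.$$

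For $x\ge0$ we have $e^{-x}\le q^qF(x)$. Since $K(\alpha)/\mu^2\ge t$, this gives $|S^{K(\alpha)}a|\le q^q|F(t\widehat A'\widehat A)a|$.

An eigenvalue $x$ of $B$ corresponds to the eigenvalue $G(x)=tx/\epsilon_1^2+tx^2/\epsilon_2^2$ of $tA'A$. By the definition of $t$, either $G(x)\ge x/\alpha$ or $G(x)\ge x^2/\alpha^2$. In both cases,

$$1+G(x)/j\ge(1+x/\alpha)/(2q)\qquad(1\le j\le q).\tag{B.4}$$

Therefore $|F(tA'A)a|\le(2q)^q|(I+B/\alpha)^{-q}a|$.

It remains to compare the $q$ resolvents. Let $s=t/j$, $\Xi=\widehat A-A$ and $u=(I+sA'A)^{-1}a$. Then

$$(I+s\widehat A'\widehat A)^{-1}a-u=-s(I+s\widehat A'\widehat A)^{-1}(\widehat A'\Xi u+\Xi'Au).$$

The norm of this vector is at most $\sqrt s\,|\Xi u|+s|\Xi'Au|$. The vector $u$ is deterministic. By (3.2) and (3.3), the mean square is therefore at most a constant times

$$s|u|^2+s^2|Au|^2+\frac{d_Z}{n}\,\frac{s^2}{\epsilon_1^4}\,|Mu|^2 .$$

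Each of the first two terms is at most $t|a|^2$. For the third, $s/\epsilon_1^2\le1/\alpha$, and (B.4) gives $|Mu|\le2q\alpha|(B+\alpha I)^{-1/2}a|$. □

**Lemma B.3.** *Let $a=P\varphi$ and $\eta=\|(I-P)\varphi\|$. With probability at least $1-16\kappa^3(\sigma+2\|\varphi\|)^2/\Delta^2$, simultaneously for all $1\le k\le K(\delta_Z^2)$,*

$$\|\widehat\varphi_{\widehat K}-\varphi\|\lesssim|S^ka|+\sqrt k\,\Delta/\mu+\eta .$$

*Proof.* Take $a^\circ$ from Lemma B.1 with $\alpha=\delta_Z^2$, and put $m=|y-Aa^\circ|$. Then $\sqrt j\,m/\mu\le2\eta$ for all $j\le K(\delta_Z^2)$. By (3.1), the event $|\xi-\mathbb E\xi|\le\Delta$ has the stated probability, and we work on this event.

Put $b_j=|S^ja^\circ|$ and $r_j=|\widehat AS^ja^\circ|$. By (B.1), the residual at step $j$ differs from $r_j$ by at most $\Delta+m$. By (B.2),

$$\|\widehat\varphi_{\widehat K}-\varphi\|\le b_{\widehat K}+\widehat K^{1/2}\Delta/\mu+4\eta .$$

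Note also that $b_k\le|S^ka|+\eta$.

*Case 1: $\widehat K<k$.* The residual test has stopped the iteration, so $r_{\widehat K}\le4\Delta+m$. The claim follows from

$$b_{\widehat K}\le b_k+|(I-S^k)S^{\widehat K}a^\circ|\le b_k+\sqrt k\,r_{\widehat K}/\mu .$$

*Case 2: $\widehat K\ge k$.* Now $b_{\widehat K}\le b_k$, and only $\widehat K^{1/2}\Delta/\mu$ remains. It is at most $2\sqrt k\Delta/\mu$ if $\widehat K\le4k$, and at most $2\eta$ if $m\ge\Delta$.

Otherwise $j=\widehat K-1-k\ge\widehat K/2$, and the failure of the test at step $\widehat K-1$ gives $r_{\widehat K-1}\ge\Delta$. Since $x(1-x)^{2j}\le1/(2j)$ on $[0,1]$,

$$\Delta\le\|\widehat AS^j\|\,b_k\le\mu\widehat K^{-1/2}b_k .\qquad\square$$

## C Least favourable families

We work in the Haar setting with $\sigma=1$. The argument uses Assouad's method (see Tsybakov, 2009) and mixtures over random signs in the manner of Robins et al. (2009).

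Call a law *admissible* if $Z$ and $W$ are uniform, $\mathbb EY^2\le1$, and Assumption 3.1 holds with $\delta_Z/2$ and $\delta_W/2$. A *cube of radius $\tau$ and gap $\varpi$* consists of:

- functions $\varphi_\theta=\varphi_0+\tau\sum_{i\le k}\theta_i\chi_i$, $\theta\in\{\pm1\}^k$, where the $\chi_i$ are orthogonal and $\|\chi_i\|^2=1/k$;
- for each $\theta$, a finite mixture $\mathbb P_\theta$ of $n$-fold products of admissible laws with $r=T\varphi_\theta$.

We require the total variation distance between $\mathbb P_\theta$ and $\mathbb P_{\theta'}$ to be at most $\varpi$ whenever $\theta$ and $\theta'$ differ in one coordinate.

**Lemma C.1.** *Over the laws of a cube, every estimator has maximal risk at least $\tau^2(1-\varpi)$. If $\varpi\le1/2$, its squared error is at least $\tau^2/8$ with probability at least $1/8$ under one of these laws.*

*Proof.* Draw $\theta$ uniformly and put $\tilde\theta_i=k\langle\tilde\varphi-\varphi_0,\chi_i\rangle/\tau$. The squared error is at least $\tau^2k^{-1}\sum_i(\tilde\theta_i-\theta_i)^2$. The minimum of two neighbouring measures has mass at least $1-\varpi$, and $\frac12\{(x-1)^2+(x+1)^2\}\ge1$. This proves the first claim.

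Similarly, the proportion of coordinates where $\tilde\theta_i$ has the wrong sign has mean at least $(1-\varpi)/2\ge1/4$. It is therefore at least $1/8$ with probability at least $1/8$. □

For a power of two $k$, let $h_{k,i}$ equal $1$ and $-1$ on the two halves of $[(i-1)/k,i/k)$, and zero elsewhere. Put $h=h_{1,1}$. The function $h_{k,i}$ lies in $\Phi$ if $2k\le d_Z$ and is orthogonal to $\Phi$ otherwise. The same holds for $\Psi$ and $d_W$.

Below, $Y$ is a function of $W$ and an auxiliary sign $X$. Densities of $(X,Z,W)$ are taken with respect to the uniform law on $\{\pm1\}\times[0,1]^2$. We write $\mathsf d^2$ for the squared Hellinger distance between the laws of the samples at two neighbouring vertices. Squared Hellinger distance dominates squared total variation, is dominated by the $\chi^2$ divergence, and is subadditive over products.

**Lemma C.2.** *Let $0<\lambda\le1/8$, $0<\tau\le1$ and $0<\gamma\le1/64$. Suppose that one of the following holds:*

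- *(a) $d_Z\le n$ and $\tau^2\le\gamma V(\lambda^2)$;*
- *(b) $\lambda\le\delta_W/2$;*
- *(c) $\lambda^2\le\gamma d_Z/n$;*
- *(d) $\lambda\le\delta_Z/2$.*

*Then there is a cube of radius $\tau$ and gap $C\sqrt\gamma$, with $C$ absolute, all of whose laws satisfy $H\varphi=\lambda^2\varphi$ and $\|\varphi\|=\tau$.*

*Proof.* For (a) and (b), let $k$ and $1/p$ be powers of two with $16\lambda^2\le p\le1$. Put $\chi_i=h_{k,i}$. Let $g_i$ take the values $\pm1$ on $[(i-1)p/k,ip/k)$, vanish elsewhere, and have integral zero. Consider the density

$$1_{\{w\ge p\}}+k\sum_{i\le k}|\chi_i(z)|\Big\{|g_i(w)|+\lambda g_i(w)\big(p^{-1/2}\chi_i(z)+\tau\theta_ix\big)\Big\},\tag{C.1}$$

and set $Y=p^{-1/2}X1_{\{W<p\}}$. The braces are at least $1/2$ on the support of $g_i$. Both marginals are uniform and $\mathbb EY^2=1$. Integration gives

$$T\chi_i=\lambda p^{-1/2}g_i,\qquad T^\star g_i=\lambda p^{1/2}\chi_i,\qquad r=\lambda\tau p^{-1/2}\sum_i\theta_ig_i .$$

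Thus $\varphi_\theta=\tau\sum_i\theta_i\chi_i$ satisfies $r=T\varphi_\theta$ and $H\varphi_\theta=\lambda^2\varphi_\theta$.

*Case (a), $d_W\le n$.* Take the smallest allowed $p$ with $p\ge2/d_W$. Put $k=(d_Z\wedge pd_W)/2$ and $g_i=h_{k/p,i}$. Then $T=QTP$. Changing one $\theta_i$ produces a $\chi^2$ divergence of at most $8\lambda^2\tau^2p/k$ per observation. Since $p/k\lesssim\max(\lambda^2/d_Z,1/d_W)$, we get $\mathsf d^2\lesssim\tau^2/V(\lambda^2)\le\gamma$.

*Case (a), $d_W>n$, and case (b).* Take $p=1$ and a power of two $L\ge k\vee(n/2)$. Let $g_i$ be the restriction of $\sum_{l\le L}\xi_lh_{L,l}$ to $[(i-1)/k,i/k)$, and mix over independent fair signs $\xi_l$.

Condition on the sample of $W$, whose law does not depend on the parameters. Under the mixture, the observations in different intervals of length $1/L$ are independent. Changing $\theta_i$ affects $L/k$ intervals. In one such interval containing $j$ observations, the conditional density with respect to the uniform law on $(\{\pm1\}\times\operatorname{supp}\chi_i)^j$ is

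$$f_{\theta_i}=\tfrac12\Big\{\prod_{t\le j}(1+s_t)+\prod_{t\le j}(1-s_t)\Big\}\ge2^{-j},\qquad
s_t=\lambda h_{L,l}(W_t)\{\chi_i(Z_t)+\tau\theta_iX_t\}.$$

Put $G(c)=\frac12\{(1+c)^j+(1-c)^j\}$. Then $\int f_\pm^2=G(\lambda^2+\lambda^2\tau^2)$ and $\int f_+f_-=G(\lambda^2-\lambda^2\tau^2)$. Also $G'(0)=0$ and $G''\le j(j-1)2^{j-2}$ on $[0,1]$. Hence

$$\int\frac{(f_+-f_-)^2}{f_-}\le2\lambda^4\tau^2j(j-1)4^j .$$

The count $j$ is binomial with parameters $n$ and $1/L$. Since $n\le2L$,

$$\mathbb E\,j(j-1)4^j=16n(n-1)L^{-2}(1+3/L)^{n-2}\le16e^6n^2/L^2 .$$

Summing over the affected intervals gives $\mathsf d^2\lesssim n^2\lambda^4\tau^2/(kL)$.

In case (a), take $k=d_Z/2$ and $L=d_W/2$. Then $T=QTP$ and $\mathsf d^2\lesssim\lambda^4\tau^2/\epsilon_2^2\le\gamma$. In case (b), take $k=1$ and $L\ge d_W\vee(n^2/\gamma)$. Then $T(I-P)=0$, $\|(I-Q)T\|=\lambda$ and $\mathsf d^2\lesssim\gamma$.

*Cases (c) and (d).* Put $u_\theta=\lambda\sum_{i\le k}\theta_ih_{k,i}$ and $c_0=\tau/\lambda$. Take $Y=X$, the function $\varphi_\theta=c_0u_\theta$, and the density

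$$1+h(w)\{u_\theta(z)+c_0\|u_\theta\|^2x\}\ge1/2 .\tag{C.2}$$

Then $r=T\varphi_\theta$ and $Hu_\theta=\|u_\theta\|^2u_\theta$. The norm $\|u_\theta\|$ does not depend on $\theta$, so $\mathsf d^2\le8n\lambda^2/k$.

In case (c), take $k=d_Z/2$, so that $T=QTP$. In case (d), take $k\ge d_Z\vee(n/\gamma)$, so that $\|T(I-P)\|=\lambda$ and $(I-Q)T=0$. In both cases $\mathsf d^2\lesssim\gamma$. □

The two saturations come from perturbing an eigenfunction whose eigenvalue stays bounded away from zero.

**Lemma C.3.** *For every $\beta>0$ and $0<\gamma\le1/64$, there are three cubes of gap $C\sqrt\gamma$ that satisfy Assumption 4.1. Their squared radii are $\gtrsim\gamma(1\wedge d_Z/n)$, $\gtrsim\delta_Z^2$ and $\gtrsim\delta_W^4$, respectively.*

*Proof.* Put $c_0=1\wedge(\rho8^{-\beta})$. For the first two cubes, use (C.2) with

$$u_\theta=h/8+\lambda\sum_i\theta_ih_{k,i},\qquad\varphi_\theta=c_0u_\theta .$$

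Take $\lambda^2=\gamma(1\wedge d_Z/n)$ or $\lambda=\delta_Z/8$, with $k\ge2$ as in cases (c) and (d). The eigenvalue $\|u_\theta\|^2$ lies in $[1/64,1/32]$, so Assumption 4.1 holds. The bounds on the density, on $\mathsf d^2$ and on the projection errors are unchanged. The radius is $c_0\lambda$.

For the third cube, let $u_1=h$, $u_2=h_{2,1}+h_{2,2}$ and $\lambda=\delta_W/16$. Put $g_\xi=\sum_{l\le L}\xi_lh_{L,l}$ with $L\ge d_W\vee(n^2/\gamma)$. For $\theta=\pm1$, give $(Z,W)$ the density

$$f(z,w)=1+\tfrac18u_1(z)h(w)+\lambda\{u_1(z)+\theta u_2(z)\}g_\xi(w).$$

Then $T(I-P)=0$ and $\|(I-Q)T\|=\sqrt2\lambda$. In the basis $(u_1,\theta u_2)$, the operator $H$ acts by the matrix

$$\begin{pmatrix}1/64+\lambda^2&\lambda^2\\ \lambda^2&\lambda^2\end{pmatrix}.$$

Its largest eigenvalue $\nu$ lies in $[1/64+\lambda^2,1]$. The corresponding eigenvector is $(1,e)$, with $e=\lambda^2/(\nu-\lambda^2)\in[\lambda^2,1]$. Hence $\varphi_\theta=\frac{c_0}2(u_1+\theta eu_2)$ satisfies Assumption 4.1, and the radius is $c_0e/2\gtrsim\delta_W^2$.

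Take $Y=X$ and the joint density $f(z,w)+x\,(T\varphi_\theta)(w)\ge1/2$, where $T\varphi_\theta=\frac{c_0}2\{h/8+\lambda(1+e)g_\xi\}$. Mix over fair signs $\xi_l$. The density is affine in $\xi$, and its mean over $\xi$ does not depend on $\theta$. The two mixtures therefore coincide on the event that no two observations of $W$ fall in the same interval of length $1/L$. The gap is at most $n^2/L\le\gamma$. □

The operators constructed so far have finite rank. A small perturbation makes them injective.

**Lemma C.4.** *Each law in Lemmas C.2 and C.3 can be modified by an arbitrarily small amount in total variation so that $T$ is compact and injective and Assumption 3.1 holds. The marginals, $\mathbb EY^2$, the solution $\varphi$ and its source condition are preserved. Thus Lemma C.1 applies to the modified laws, with an arbitrarily small increase of the gap.*

*Proof.* The null space of $T$ has an orthogonal basis of step functions $e_j$, with $|e_j|\le1$, such that the joint density is at least $1/2$ when $z\in\operatorname{supp}e_j$ and $w$ lies in some dyadic interval $I_j$. For (C.1), take the functions $h_{k',i}$ with $k'\ge2k$. The other densities are at least $1/2$ everywhere.

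Choose distinct Haar functions $\tilde e_j$ supported in $I_j$ and fine enough to be orthogonal to the range of $T$. Add $\epsilon\sum_{j\ge1}2^{-j}e_j(z)\tilde e_j(w)$ to the joint density, where $0<\epsilon\le(\delta_Z\wedge\delta_W)/2$. Since $T^\star1=1$, each $e_j$ has integral zero, as does each $\tilde e_j$. The laws of $(X,W)$ and of $Z$ are therefore unchanged.

The operator becomes $T+\epsilon T_0$, which is compact. Here $\|T_0\|\le1$ and $T^\star T_0=0$. Moreover, $T_0$ is injective on the null space of $T$ and vanishes on its orthogonal complement. Hence $H$ becomes $H+\epsilon^2T_0^\star T_0$, which is injective and has $\varphi$ as an eigenfunction with the same eigenvalue. The law of the sample moves by at most $n\epsilon$ in total variation. □

## References

Angrist, J. D. & Krueger, A. B. (1995), 'Split-sample instrumental variables estimates of the return to schooling', *Journal of Business & Economic Statistics* **13**, 225–235.

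Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. & Uehara, M. (2023), Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.

Chen, X. & Reiß, M. (2011), 'On rate optimality for ill-posed inverse problems in econometrics', *Econometric Theory* **27**, 497–521.

Darolles, S., Fan, Y., Florens, J.-P. & Renault, E. (2011), 'Nonparametric instrumental regression', *Econometrica* **79**, 1541–1565.

Engl, H. W., Hanke, M. & Neubauer, A. (2000), *Regularization of Inverse Problems*, Kluwer, Dordrecht.

Ghassami, A., Robins, J. M. & Rotnitzky, A. (2025), Debiased ill-posed regression. arXiv:2505.20787.

Groetsch, C. W. & King, J. T. (1979), 'Extrapolation and the method of regularization for generalized inverses', *Journal of Approximation Theory* **25**, 233–247.

Hall, P. & Horowitz, J. L. (2005), 'Nonparametric methods for inference in the presence of instrumental variables', *Annals of Statistics* **33**, 2904–2929.

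Johannes, J., Van Bellegem, S. & Vanhems, A. (2010), Iterative regularization in nonparametric instrumental regression. TSE Working Paper 10-184. Published version: *Journal of Statistical Planning and Inference* **143** (2013), 24–39. Statement numbers refer to the working paper.

Kato, T. (1961), 'A generalization of the Heinz inequality', *Proceedings of the Japan Academy* **37**, 305–308.

Meunier, D., Li, Z., Christensen, T. & Gretton, A. (2024), Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.

Plato, R. & Vainikko, G. (1990), 'On the regularization of projection methods for solving ill-posed problems', *Numerische Mathematik* **57**, 63–79.

Robins, J., Tchetgen Tchetgen, E., Li, L. & van der Vaart, A. (2009), 'Semiparametric minimax rates', *Electronic Journal of Statistics* **3**, 1305–1321.

Tan, J. & Syrgkanis, V. (2026), Adaptive estimation and inference in conditional moment models via the discrepancy principle. arXiv:2603.01337.

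Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer, New York.
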